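# The Smoothness Threshold for Identification of Nonparametric Regressions with Independent Discrete Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a regression function must be for a discrete instrument, independent of the error term, to identify it when the endogenous regressor is continuous. In a nonparametric class of designs, which contains all finite normal mixtures with distinct nonzero slopes, no Hölder exponent below one is enough, for any finite number of instrument values. We construct locally Hölder functions that satisfy the independence restriction exactly and converge uniformly to the true function. For normal mixtures they also converge in Hölder norm on bounded intervals. The threshold is sharp: in the benchmark normal example of this literature, one derivative gives global identification.

## 1. Introduction

Instruments in applied work often take only a few values, while the regressor of interest is continuous. A restriction on conditional means then gives finitely many equations, which cannot determine a function. Full independence gives a continuum of equations, and it has been proposed as a way to restore nonparametric identification.

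We study the model
$$Y=\varphi_\dagger(X)+U,\qquad U\perp\!\!\!\perp W,\qquad E(U)=0,\tag{FI}$$
where $X$ is a continuous scalar regressor, $\varphi_\dagger\in L^2_X$, and $W$ takes finitely many values.

Dunker et al. (2014) show that the linearization of (FI) can be injective even when $W$ is binary. Centorrino, Fève and Florens (2019, hereafter CFF) call this property conditional completeness and build an iterative estimator on it. Following Chen et al. (2014), they prove local identification on an ellipsoid around $\varphi_\dagger$ whose axes are proportional to the singular values of the linearization. In their normal example, the Hermite coefficients of $\varphi-\varphi_\dagger$ must therefore decay geometrically.

This leaves open how much of the restriction is needed. One might hope that it serves only to exclude wild elements of $L^2_X$, and that continuity, or a Hölder condition, together with uniform closeness to $\varphi_\dagger$ would be enough.

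Our main result shows that they are not. For every $\alpha<1$ we construct exact solutions of (FI) that differ from $\varphi_\dagger$ by a locally $\alpha$-Hölder function of arbitrarily small supremum norm. The construction works whether or not conditional completeness holds. We complement it with a global identification result for differentiable functions in normal designs. In the normal example of CFF, the threshold is thus one derivative.

The closest negative result is the counterexample of Chen et al. (2014, Section 2.3) to local identification on a ball. It is set in a sequence space, and its spurious solutions stay at distance one from the truth in the supremum norm. For model (FI), Loh (2019) constructs unidentified designs with discrete $X$. For continuous $X$ and bounded regression functions, he proves identification on a topologically generic set of densities. Genericity does not decide the question for a given design, and we find that familiar designs are among the exceptions. We know of no earlier construction of continuous solutions near the truth under conditional completeness.

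The proof starts from the observation that adding independent noise to $U$ preserves (FI), and then replaces this noise by a function of $X$. Removing randomization in this way goes back to Dvoretzky, Wald and Wolfowitz (1951), who preserve finitely many integrals using a measurable function. Gutmann et al. (1991) preserve finitely many projections of a bounded density by passing to a uniform distribution on a set. We preserve finitely many projections by passing to a distribution on a Hölder graph. The idea of realizing a relaxed solution through fast oscillations comes from convex integration (Nash, 1954; Gromov, 1986).

Section 2 states the results and gives examples. Section 3 describes the construction, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $[u]_\beta$ for the $\beta$-Hölder seminorm and $\|u\|_\beta=\|u\|_\infty+[u]_\beta$. We identify a function with the measure of which it is the density. The constant $C$ may change from line to line. We repeatedly use the interpolation inequality
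$$[u]_\beta\le 2\|u\|_\infty^{1-\beta/\gamma}[u]_\gamma^{\beta/\gamma},\qquad 0<\beta<\gamma\le1,\tag{1}$$
and the bound
$$\Big\|\sum_l u_l\Big\|_\beta\le 2N\sup_l\|u_l\|_\beta,\tag{2}$$
valid when at most $N$ of the $u_l$ are nonzero at any point.

## 2. Identification under smoothness restrictions

**Definition 2.1.** The identified set $\mathcal I$ consists of all $\varphi\in L^2_X$ such that $Y-\varphi(X)$ has mean zero and is independent of $W$.

We consider the following class of designs.

**Assumption 2.1** (Finite mixture of location models). There are functions $f_i,g_i\in C^\infty(\mathbb R)$ and finite nonnegative measures $\mu_{iw}$, $i=1,\dots,m$, such that, for all $w$ and all bounded measurable $\psi$,
$$E[\psi(U,X)\mid W=w]=\sum_{i=1}^m\iint\psi(g_i(x)+v,x)\,f_i(x)\,dx\,\mu_{iw}(dv).$$
Moreover:

(i) each $f_i$ is a strictly positive probability density;

(ii) $1/\Theta\le|g_i'|\le\Theta$ for a constant $\Theta$;

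(iii) $g_i'(x)\ne g_{i'}'(x)$ for all $x$ and all $i\neq i'$.

The population thus consists of $m$ latent types. Within a type, $U$ equals $g_i(X)$ plus a disturbance independent of $X$. The distribution of the disturbance and the shares of the types may depend freely on $W$, and shares may be zero. In particular, Assumption 2.1 holds if $(U,X)$ given $W$ is a finite mixture of nondegenerate normal distributions, and the slopes of $U$ on $X$ in all the components are distinct and nonzero.

Our main result is the following.

**Theorem 2.1.** *Let (FI) and Assumption 2.1 hold, and let $0<\alpha<1$. There are a constant $C$ and a bounded, centered, nondegenerate random variable $\eta$, independent of the data, with the following property. For every $\delta>0$ there is $\varphi_\delta\in\mathcal I$ such that:*

*(a) $\varphi_\delta-\varphi_\dagger$ is $\alpha$-Hölder on every bounded interval, and $\|\varphi_\delta-\varphi_\dagger\|_\infty\le C\delta$;*

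*(b) $Y-\varphi_\delta(X)$ has the distribution of $U+\delta\eta$;*

*(c) if the $f_i$ are normal, the $g_i$ are affine and $\delta\le1/C$, then the $\alpha$-Hölder seminorm of $\varphi_\delta-\varphi_\dagger$ on $\{|x|\le 1/(C\delta)\}$ is at most $C\delta^{1-\alpha}$.*

By (b), the functions $\varphi_\delta$ differ from $\varphi_\dagger$ and from each other. Every uniform neighborhood of $\varphi_\dagger$ therefore contains a continuum of observationally equivalent functions.

To show that the range of $\alpha$ is sharp, we turn to normal designs.

**Assumption 2.2.** There are two values of the instrument, labeled $0$ and $1$, given which $(U,X)$ is nondegenerate normal, with correlations satisfying $|\rho(0)|<|\rho(1)|$. Moreover, either (i) $X$ has the same distribution given $W=0$ and given $W=1$, or (ii) $Var(X\mid W=0)<Var(X\mid W=1)$.

**Theorem 2.2.** *Let (FI) and Assumption 2.2 hold, and let $\theta$ be the slope of the regression of $U$ on $X$ given $W=1$. Let $\varphi\in\mathcal I$, and suppose that $\varphi-\varphi_\dagger$ is everywhere differentiable, or Lipschitz with constant at most $|\theta|$. In case (ii), suppose also that $\varphi-\varphi_\dagger$ is bounded. Then $\varphi=\varphi_\dagger$.*

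**Example 1.** Let $(U,X)$ given $W$ be standard bivariate normal with correlation $\rho(W)$, as in Example 1 of Dunker et al. (2014) and of CFF. Suppose that $|\rho(W)|$ lies in $(0,1)$ and is not constant, so that conditional completeness holds. Assumption 2.1 holds with standard normal $f_i$ and $g_i(x)=\rho_ix$, where the $\rho_i$ are the distinct values of $\rho(W)$. Assumption 2.2(i) holds as well.

A smooth $\varphi_\dagger$ is therefore the only differentiable element of $\mathcal I$, with no ellipsoid and no restriction to a neighborhood. Yet for every $\alpha<1$ it is a limit of other elements of $\mathcal I$, uniformly on $\mathbb R$ and in $\alpha$-Hölder norm on every bounded interval.

**Example 2.** Let $X=\pi_W+s_WV$ and $U=V+e$. Here $V$, $e$ and $W$ are independent, $V$ and $e$ are centered, $V$ has a smooth positive density, and $W$ takes at least two values, with distinct $s_w>0$. Assumption 2.1 holds with $g_w(x)=(x-\pi_w)/s_w$, so (FI) does not identify $\varphi_\dagger$ among continuous functions.

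The joint restriction $(U,V)\perp\!\!\!\perp W$ does identify it. That restriction forces a continuous deviation $h$ to satisfy $h(\pi_0+s_0v)=h(\pi_1+s_1v)$, and iterating toward the fixed point shows that $h$ is constant. This is the argument of Torgovitsky (2015) and D'Haultfœuille and Février (2015). Imposing the first stage thus has identifying power beyond (FI), even when the data come from a triangular model.

**Remark 1.** Finiteness matters in Theorem 2.1. In Example 1, let $W$ be countable and let $\rho(W)$ take infinitely many values. If $U+h(X)\perp\!\!\!\perp W$, then for each $t\neq0$ the entire function $\rho\mapsto e^{t^2\rho^2/2}E[e^{\mathrm it(\rho X+h(X))}]$ takes a single value on an infinite bounded set, and so is constant. Hence $h(X)$ is independent of $X$, and $h$ is constant almost surely.

## 3. Construction of the solutions

By (1), it is enough to treat $\alpha>1/2$. Define $\epsilon$, $\gamma$ and $\beta$ by
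$$\alpha=\frac1{1+3\epsilon},\qquad \gamma=3\epsilon,\qquad \beta=\frac{\epsilon}{1+\epsilon}.$$
Let $p$ be the probability density on $[0,1]$ proportional to $(y(1-y))^\gamma$. We also regard $p(y)$ as a function of $(x,y)$.

For a signed measure $\sigma$ on the plane, its *projection* $R_i\sigma$ is the image of $f_i(x)\sigma(dx,dy)$ under $(x,y)\mapsto y+g_i(x)$. For a function $k$,
$$R_ik(t)=\int f_i(x)\,k(x,t-g_i(x))\,dx.$$
Let $\Gamma_h$ be the image of Lebesgue measure under $x\mapsto(x,h(x))$. Up to rescaling, we must find a bounded, locally Hölder $h$ such that
$$R_i\Gamma_h=R_ip,\qquad i=1,\dots,m.\tag{3}$$

We work on one unit interval at a time and translate it to $[0,1]$. We normalize $f_i(0)=1$ and $g_i(0)=0$, which does not affect equalities between projections. By the *normal case* we mean that $g_i(x)=\theta_ix$ and that each $\log f_i$ is a quadratic polynomial with coefficients in $[-1,1]$.

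Put $H_0=2\Theta+4$, $H=73H_0$ and $B=[0,1]\times[-H,H]$. Let $\mathcal M$ be the space of finite signed measures $\sigma$ on $B$ that have zero $x$-marginal and whose projections have $\beta$-Hölder densities. Define
$$\|\sigma\|_*=\sup\Big\{\int u\,d\sigma:\|u\|_{C^1(B)}\le1\Big\},\qquad \|\sigma\|_{\mathcal M}=\|\sigma\|_*+\sum_i\|R_i\sigma\|_\beta .$$
The first ingredient says that a small error can be offset by a small change in the density of the noise.

**Proposition 3.1.** *There is a linear map $S$ on $\mathcal M$ such that $k=S\sigma$ is a function vanishing outside $[-D,D]\times[\frac14,\frac34]$, with $\int k(x,y)\,dy=0$ for all $x$ and $R_ik=R_i\sigma$ for all $i$. Moreover,*
$$\|k\|_\beta\le C\|\sigma\|_{\mathcal M},\qquad \|k\|_\infty\le C\Big(\|\sigma\|_*+\sum_i\|R_i\sigma\|_\infty\Big).$$
*The constant $D$ depends only on $\Theta$. In the normal case, $C$ depends only on $\alpha$, $\Theta$ and the $\theta_i$.*

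Let $c_0=\frac12\min_{[1/8,7/8]}p$. Let $\mathcal K$ be the set of functions $k$ on $\mathbb R^2$ that vanish unless $\frac14\le y\le\frac34$ and satisfy $\int k(x,y)\,dy=0$ and $\|k\|_\beta\le c_0$. This set is convex, and it is compact for locally uniform convergence. The second ingredient says that noise with density $p+k$ can be replaced by a Hölder function, at the cost of a small error.

**Proposition 3.2.** *For every $\tau>0$ there are a constant $C$ and a continuous map $k\mapsto h_k$ from $\mathcal K$ to $C[0,1]$ such that $h_k(0)=h_k(1)=0$, $|h_k|\le H$, $[h_k]_\alpha\le C$, and*
$$\sigma_k=\Gamma_{h_k}-(p+k)\mathbf 1_{[0,1]}(x)$$
*belongs to $\mathcal M$, with $\|\sigma_k\|_{\mathcal M}\le\tau$. In the normal case, $C$ depends only on $\tau$, $\alpha$, $\Theta$ and the $\theta_i$.*

The error is measured with the same exponent $\beta$ as $k$. This allows us to combine the two propositions in a fixed point argument, and it is the main difficulty. The function $h_k$ is built as follows.

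1. A smooth noise density on a rectangle can be imitated by a fast zigzag. A single zigzag cannot handle rough $k$, because a fine oscillation placed on one of its pieces appears in all $m$ projections at once. We use a zigzag on $[a,1]$, with $a$ small, for the smooth part of $k$ only.

2. We split the projections of the remainder into frequency bands. Band $j$ has frequency $\lambda_j=2^{(1+2\epsilon)j}$ and amplitude $O(\lambda_j^{-\beta})$.

3. On $[0,a]$ we draw a Cantor staircase. On each of its steps of generation $j$ we place a rectangle, with width of order $a2^{-(1+\epsilon)j}$ and height of order $2^{-j}$. These rectangles carry band $j$, and each receives its own zigzag. They are many wavelengths wide, so an oscillation aligned with one projection averages out in the others.

4. Generation $j$ adds to each projection a density of order roughly $a2^{-\epsilon j}$, varying at scale $2^{-j}$. This is enough mass to carry band $j$ if $\beta(1+2\epsilon)>\epsilon$, and it is negligible in $\|\cdot\|_\beta$ if $\beta<\epsilon$. The two conditions are compatible because $\alpha<1$.

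## 4. Conclusions

Conditional completeness cannot be turned into local identification by a uniform neighborhood and a Hölder condition of order below one. In the normal designs of Theorem 2.2, differentiability is enough, and identification is then global.

We have not treated types with equal or vanishing slopes, or Lipschitz deviations with a large constant. The bound in Theorem 2.1(c) holds on expanding intervals, and we do not know whether it can hold on the whole line.

## References

Centorrino, S., Fève, F. and Florens, J.-P. (2019), 'Iterative estimation of nonparametric regressions with continuous endogenous variables and discrete instruments', arXiv:1905.07812.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014), 'Local identification of nonparametric and semiparametric models', *Econometrica* 82, 785–809.

D'Haultfœuille, X. and Février, P. (2015), 'Identification of nonseparable triangular models with discrete instruments', *Econometrica* 83, 1199–1210.

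Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014), 'Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression', *Journal of Econometrics* 178, 444–455.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951), 'Elimination of randomization in certain statistical decision procedures and zero-sum two-person games', *Annals of Mathematical Statistics* 22, 1–21.

Fefferman, C. and Narasimhan, R. (1996), 'A local Bernstein inequality on real algebraic varieties', *Mathematische Zeitschrift* 223, 673–692.

Gromov, M. (1986), *Partial Differential Relations*, Springer.

Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991), 'Existence of probability measures with given marginals', *Annals of Probability* 19, 1781–1797.

Loh, I. (2019), 'Nonparametric identification and estimation with independent, discrete instruments', arXiv:1906.05231.

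Nash, J. (1954), '$C^1$ isometric imbeddings', *Annals of Mathematics* 60, 383–396.

Torgovitsky, A. (2015), 'Identification of nonseparable models using instruments with small support', *Econometrica* 83, 1185–1197.

## A. Appendix

### A.1. Proofs for Section 2

#### A.1.1. Proof of Theorem 2.1

Replace $f_i(x)$ and $g_i(x)$ by $f_i(\delta x)$ and $g_i(\delta x)/\delta$. This preserves Assumption 2.1(ii) and (iii), with the same $\Theta$.

For $n\in\mathbb Z$, let $S_n$ and $C_n$ be the map and the constant of Proposition 3.1 on $[n,n+1]$. Apply Proposition 3.2 on that interval with $\tau=c_0/(2(2D+1)C_n)$, obtaining $h_{n,k}$ and $\sigma_{n,k}$. Define
$$\Phi(k)=-\sum_nS_n\sigma_{n,k}.$$
At most $2D+1$ terms are nonzero at any point, so $\Phi$ maps $\mathcal K$ into itself by (2).

The map $\Phi$ is continuous. Indeed, along a convergent sequence in $\mathcal K$, the functions $h_{n,k}$ converge uniformly, so the measures $\sigma_{n,k}$ converge in $\|\cdot\|_*$. Their projections then converge as distributions. Being bounded in $\|\cdot\|_\beta$ with a common compact support, the projections converge uniformly, and the second bound of Proposition 3.1 applies.

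By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Fréchet space has a fixed point. Let $k=\Phi(k)$, and let $h=h_{n,k}$ on $[n,n+1]$. Then
$$\Gamma_h=p+k+\sum_n\sigma_{n,k}=p+\sum_n(\sigma_{n,k}-S_n\sigma_{n,k}).$$
Every term of the last sum has zero projections. By Assumption 2.1(ii), only finitely many terms meet any strip $\{|y+g_i(x)|\le t\}$. This proves (3).

Return to the original $f_i$ and $g_i$. Put $h_\delta(x)=\delta(h(x/\delta)-\frac12)$, and let $\eta+\frac12$ have density $p$. Equation (3) says that $g_i(X_i)+h_\delta(X_i)$ and $g_i(X_i)+\delta\eta$ have the same distribution when $X_i$ has density $f_i$. Convolve with $\mu_{iw}$ and sum over $i$. Given $W=w$, the variable $U+h_\delta(X)$ then has the distribution of $U+\delta\eta$, which is centered and does not depend on $w$. Thus $\varphi_\delta=\varphi_\dagger-h_\delta$ belongs to $\mathcal I$ and satisfies (a) and (b).

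For (c), the linear and quadratic coefficients of $x\mapsto\log f_i(\delta n+\delta x)$ are $O(\delta+\delta^2|n|)$. If $C$ is large, $\delta\le1/C$ and $|\delta n|\le2/(C\delta)$, the interval $[n,n+1]$ is therefore in the normal case. On these intervals $C_n$, and hence $[h_{n,k}]_\alpha$, is bounded uniformly in $n$ and $\delta$. Since $h$ vanishes at the integers, its seminorm on their union is also bounded. Rescaling multiplies this seminorm by $\delta^{1-\alpha}$. ∎

#### A.1.2. Proof of Theorem 2.2

Replacing $X$ by $-X$ if necessary, assume $\theta>0$. Given $W=w$, write $U=g_w(X)+\sigma_wZ$, with $g_w$ affine and $Z$ an independent standard normal variable. Then $\sigma_1<\sigma_0$. Let $X_w$ have the conditional density $f_w$ of $X$. Put
$$h=\varphi_\dagger-\varphi,\qquad T=g_1+h,\qquad V=g_0(X_0)+(\sigma_0^2-\sigma_1^2)^{1/2}Z.$$
The pair $(V,X_0)$ has a positive density on $\mathbb R^2$. Both $U$ and $U+h(X)$ are independent of $W$. Dividing their characteristic functions by that of $\sigma_1Z$ gives
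$$V\overset d=g_1(X_1),\qquad V+h(X_0)\overset d=T(X_1).\tag{A.1}$$
In particular, $T(X_1)$ has a bounded density.

We first show that $T$ is strictly increasing. In the Lipschitz case it is nondecreasing, and it has no flat part because $T(X_1)$ has no atoms. In the differentiable case, $T'(x)=0$ would imply $P(|T(X_1)-T(x)|\le s)/s\to\infty$ as $s\downarrow0$. So $T'$ never vanishes, and $T$ is strictly monotone.

If $h$ is bounded, $T$ must then be increasing. In case (i), the slopes of $g_0$ and $g_1$ differ, so equating variances in (A.1) gives $Cov(X_1,h(X_1))=0$. Hence $Cov(X_1,T(X_1))>0$, and $T$ is again increasing.

Suppose that $h$ is not constant, and let $\inf h<c<\sup h$. For every $t$, both $\{V+c\le t<V+h(X_0)\}$ and $\{V+h(X_0)\le t<V+c\}$ have positive probability. The classical comparison with the monotone coupling is therefore strict:
$$\begin{aligned}
E(h(X_0)-c)_+&=\int P(V+c\le t<V+h(X_0))\,dt\\
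&>\int\big[P(V+h(X_0)>t)-P(V+c>t)\big]_+dt\\
&=\int\big[P(T(X_1)>t)-P(g_1(X_1)+c>t)\big]_+dt=E(h(X_1)-c)_+.
\end{aligned}$$
The last equality holds because $T$ and $g_1$ are increasing, so the two events are nested. Thus $\int(h-c)_+(f_0-f_1)>0$, which is impossible in case (i).

In case (ii), the set $\{f_0>f_1\}$ is bounded. Letting $c\uparrow\sup h$ shows that $h$ attains its supremum at some $x_*$. Then
$$P(V+h(X_0)\le T(x_*))>P(V\le g_1(x_*))=P(X_1\le x_*)=P(T(X_1)\le T(x_*)),$$
contradicting (A.1). So $h$ is constant, and it is zero because it has mean zero. ∎

### A.2. Proofs for Section 3

Fix $\zeta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\zeta(\cdot-l)=1$.

#### A.2.1. Proof of Proposition 3.1

Projections of measures on $B$ are supported in $[-L,L]$, where $L=H+\Theta$. For each $i$ and each integer $l$ with $|l/8|\le L+1$, choose a smooth probability density $\chi_{il}$ supported in $\{x:|g_i(x)+\frac12-\frac l8|\le\frac18\}$. These supports lie in $[-D,D]$, with $D=\Theta(L+2)$.

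*Step 1: acting on one projection.* Let $\Lambda_i(x,z)=f_i(x)e^{zg_i(x)}$. The ratio $\partial_x^s\Lambda_i/\Lambda_i$ is a polynomial in $z$ with leading term $(g_i'z)^s$. Let $\Delta(x,z)$ be the determinant of the matrix of these ratios, for $0\le s<m$ and $1\le i\le m$. Let $\Delta_{is}$ be its cofactors.

As a polynomial in $z$, $\Delta$ has degree $n_0=m(m-1)/2$. Its leading coefficient is the Vandermonde determinant of the $g_i'(x)$, which never vanishes. Also, $\Delta_{is}$ has degree at most $n_0-s$, and
$$\sum_s\Delta_{is}\,\partial_x^s\Lambda_{i'}=\mathbf 1(i=i')\,\Delta\Lambda_i.$$
Define
$$\pi_{il}(x,z)=e^{zg_i(x)}\sum_s(-\partial_x)^s\Big(\frac{\Delta_{is}\chi_{il}}{\Lambda_i}\Big),\qquad Q_{il}(z)=\int\chi_{il}(x)\Delta(x,z)\,dx .$$
Both are polynomials in $z$, the first of degree at most $n_0$ and the second of degree exactly $n_0$.

For a compactly supported $u\in C^{n_0}(\mathbb R)$, put
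$$K_{il}u(x,y)=\big(\pi_{il}(x,-\partial)u\big)(y+g_i(x)),$$
where $\partial$ differentiates $u$. With $\tilde u(z)=\int e^{zt}u(t)\,dt$, integration by parts in $x$ gives
$$\int e^{zt}R_{i'}K_{il}u(t)\,dt=\tilde u(z)\int\Lambda_{i'}e^{-zg_i}\pi_{il}\,dx=\mathbf 1(i=i')\,Q_{il}(z)\tilde u(z).$$
Therefore
$$R_{i'}K_{il}u=\mathbf 1(i=i')\,Q_{il}(-\partial)u.\tag{A.2}$$
If $u$ is supported within $\frac18$ of $l/8$, then $K_{il}u$ is supported in $[-D,D]\times[\frac14,\frac34]$. If $\int u=0$, then $\int K_{il}u\,dy=0$.

*Step 2: removing finitely many moments.* Let $Q(z)=z\prod_{i,l}Q_{il}(z)$, of degree $n_1$. Let $\mathcal V$ be the space of restrictions to $B$ of the functions
$$v(x,y)=\sum_if_i(x)\psi_i(y+g_i(x)),\qquad Q(\partial)\psi_i=0.$$
It is finite dimensional and closed under $\partial_y$. Fix a smooth $\omega\ge0$ that is positive exactly on $(0,1)\times(\frac14,\frac34)$. Each $v\in\mathcal V$ is analytic in $y$, so it vanishes on $B$ if it vanishes where $\omega>0$. Hence
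$$\|v\|_{C^2(B)}\le C\|v\|_{L^2(\omega)},\qquad v\in\mathcal V.\tag{A.3}$$
Since $\sigma$ has zero $x$-marginal,
$$\Big|\int v\,d\sigma\Big|=\Big|\int\big(v(x,y)-v(x,0)\big)d\sigma\Big|\le C\|\sigma\|_*\|\partial_yv\|_{L^2(\omega)}.$$
By the Riesz theorem, there is $v_0\in\partial_y\mathcal V$, linear in $\sigma$, such that $\int v\,d\sigma=\iint\omega v_0\,\partial_yv$ on $\mathcal V$. Put $k_0=-\partial_y(\omega v_0)$. Then $\int k_0\,dy=0$, and $\|k_0\|_{C^1}\le C\|\sigma\|_*$ by (A.3). Each $e_i=R_i(\sigma-k_0)$ is orthogonal to all solutions of $Q(\partial)\psi=0$.

*Step 3: the exact correction.* Let $u_i$ solve $Q(-\partial)u_i=e_i$ and vanish to the left of $-L$. By variation of constants and the orthogonality just obtained, $u_i$ also vanishes to the right of $L$. Its derivatives of order at most $n_1$ are bounded by $C\|e_i\|_\beta$ in $\|\cdot\|_\beta$, and by $C\|e_i\|_\infty$ in $\|\cdot\|_\infty$. Set
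$$u_{il}=(Q/Q_{il})(-\partial)\big[\zeta(8\,\cdot-\,l)\,u_i\big],\qquad S\sigma=k_0+\sum_{i,l}K_{il}u_{il}.$$
Each $u_{il}$ satisfies the same bounds up to order $n_0$. It has integral zero because $z$ divides $Q/Q_{il}$. By (A.2),
$$R_iS\sigma=R_ik_0+Q(-\partial)u_i=R_i\sigma.$$
The claims on support, integrals and norms follow.

*Step 4: uniformity in the normal case.* The $\chi_{il}$ can be kept fixed. Then $Q$ has a fixed leading coefficient and uniformly bounded coefficients. The $\pi_{il}$ also have uniformly bounded coefficients and derivatives. Only the constant in (A.3) needs an argument. Uniform inequalities of this kind are known for analytic families (Fefferman and Narasimhan, 1996), and we give a direct proof.

The vector $\mathbf v=(f_i(x)\psi_i^{(s)}(y+\theta_ix))_{i\le m,\,s<n_1}$ satisfies $\partial_x\mathbf v=(\mathbf A_0+x\mathbf A_1)\mathbf v$, with uniformly bounded constant matrices. Thus $\partial_x^sv=\mathbf c_s\mathbf v$, where $\mathbf c_0$ is a fixed row vector and
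$$\mathbf c_{s+1}=\partial_x\mathbf c_s+\mathbf c_s(\mathbf A_0+x\mathbf A_1).$$
The entries of $\mathbf c_s$ are polynomials in $x$ and the matrix entries. By Hilbert's basis theorem, some $\mathbf c_N$ is a combination of $\mathbf c_0,\dots,\mathbf c_{N-1}$ with polynomial coefficients.

Every $v\in\mathcal V$, and each of its $y$-derivatives, therefore solves a monic linear equation of order $N$ in $x$. Its coefficients and their derivatives are uniformly bounded on $[0,1]$. Also $Q(\partial_y)v=0$. Solving first in $x$ and then in $y$, we bound each $C^n(B)$ norm of $v$ by a uniform multiple of
$$|v|_0=\max_{s<N,\ s'<n_1}\big|\partial_x^s\partial_y^{s'}v(\tfrac12,\tfrac12)\big|.$$
If (A.3) were not uniform, there would be a sequence with $|v|_0=1$ and $\|v\|_{L^2(\omega)}\to0$. A subsequence would converge in $C^\infty(B)$ to a function that vanishes near $(\frac12,\frac12)$ and has $|v|_0=1$. This is impossible. ∎

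#### A.2.2. Proof of Proposition 3.2

We use Lemmas A.1 and A.2 below. We choose a small $a\in(0,\frac12]$, then a large integer $J$, and then a large integer $M$. Constants $C$ in this proof do not depend on $a$, $J$, $M$ or $k$. We restrict $k$ to $x\in[0,1]$.

Take the staircase $b$ of Lemma A.2, with gap lengths $d_j$ and heights $r_j$, and let $\lambda_j=2^{(1+2\epsilon)j}$. Our choice of $\beta$ gives
$$d_jr_j^{-1-\beta}\asymp a2^{-\epsilon\beta j},\qquad d_jr_j^{-1}\lambda_j^{\beta}\asymp a2^{\epsilon\beta j},\qquad d_j\lambda_j\asymp a2^{\epsilon j}.\tag{A.4}$$
We require $r_J\le1$ and $\lambda_J\ge8$.

*Step 1: frequency bands.* Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Let $k_j$ be the convolution of $k$, in $y$, with $\lambda_j\chi(\lambda_j\cdot)$. Projections commute with this convolution, so
$$R_i(k-k_J)=\sum_{j\ge J}E_{ij}',\qquad E_{ij}=(R_ik)*\Psi(\lambda_j\cdot).$$
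Here $\Psi$ is the odd, compactly supported primitive of $\lambda_1\chi(\lambda_1\cdot)-\chi$. Since $\|R_ik\|_\beta\le C$, and $\Psi$ and its derivatives integrate to zero,
$$\|E_{ij}^{(s)}\|_\infty\le C\lambda_j^{s-1-\beta},\qquad s=0,1,2.\tag{A.5}$$

Put $F_{ijl}(t)=\zeta(8t/r_j-l)E_{ij}(t)$. This function is supported within $r_j/8$ of $t_{jl}=lr_j/8$, and it vanishes identically unless $|t_{jl}|\le\Theta+2$. It also satisfies (A.5), because $1/r_j\le\lambda_j$.

*Step 2: assigning bands to rectangles.* For each $(i,j,l)$ with $j\ge J$ and $|t_{jl}|\le\Theta+2$, Lemma A.2(a) gives a gap $G$ of generation $j$ on which
$$|b_G+r_j/2+g_i(x)-t_{jl}|\le r_j/8.$$
We fix one such gap, independently of $k$. Each gap is chosen at most $3m$ times. Define
$$\kappa_{ijl}(x,y)=\mathbf 1_G(x)\,\frac{F_{ijl}'(y+g_i(x))}{d_jf_i(x)}.$$
Then $\int\kappa_{ijl}\,dy=0$ and $R_i\kappa_{ijl}=F_{ijl}'$. Moreover, $\kappa_{ijl}$ vanishes unless $|y-b_G-r_j/2|\le r_j/4$.

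For $i'\ne i$,
$$R_{i'}\kappa_{ijl}(t)=\frac1{d_j}\int_G\frac{f_{i'}(x)}{f_i(x)}\,F_{ijl}'\big(t+g_i(x)-g_{i'}(x)\big)dx.$$
By Assumption 2.1(iii), we may integrate by parts in $x$. This bounds the function by $C\lambda_j^{-1-\beta}/d_j$ and its derivative by $C\lambda_j^{-\beta}/d_j$. By (1),
$$\|R_{i'}\kappa_{ijl}\|_\beta\le C/(d_j\lambda_j).\tag{A.6}$$

For each gap $G$, of any generation $j\ge0$, let
$$p_G(x,y)=\mathbf 1_G(x)\,r_j^{-1}p\big((y-b_G)/r_j\big).$$
Let $\nu_G$ be the sum of $p_G$ and the functions $\kappa_{ijl}$ assigned to $G$, if any. By (A.4) and (A.5), $|\nu_G-p_G|$ and $\lambda_j^{-\gamma}[(\nu_G-p_G)(x,\cdot)]_\gamma$ are at most
$$C\lambda_j^{-\beta}/d_j\le Ca^{-1}2^{-\epsilon\beta j}/r_j.$$
Both vanish for $j<J$, and $p_G\ge1/(Cr_j)$ wherever $\nu_G\neq p_G$. For large $J$, every $\nu_G$ therefore satisfies the hypotheses of Lemma A.1 with $(y_0,r,\lambda)=(b_G,r_j,\lambda_j)$.

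On $G_*=[a,1]$, put $\nu_{G_*}=p+k_J$. By the choice of $c_0$, it satisfies those hypotheses with $y_0=0$, $r=1$ and some $\lambda=\lambda_*$ depending on $J$ but not on $k$.

*Step 3: the function $h_k$.* On each gap of generation $j$, let $h_k$ be the zigzag of Lemma A.1 with
$$\ell_j=\frac{d_j}{2M\lceil4^{\epsilon j}\rceil},\qquad\text{so that}\qquad \ell_j\lambda_j\le\frac{2^{-\epsilon j}}M.$$
On $G_*$, use the zigzag with $2M$ pieces. On the Cantor set, put $h_k=b$.

Since $\ell_j\asymp a2^{-j/\alpha}/M$, the $\alpha$-Hölder seminorm of each zigzag is at most $C(M/a)^\alpha$. The function $h_k-b$ vanishes on the Cantor set, which contains the endpoints of all gaps. Hence $h_k$ is $\alpha$-Hölder on $[0,1]$, uniformly in $k$. It vanishes at $0$ and $1$, and $|h_k|\le H_0+r_0=H$. Each value $h_k(x)$ is continuous in $k$, so equicontinuity gives continuity of $k\mapsto h_k$ in the uniform norm.

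*Step 4: the error.* The Cantor set is Lebesgue null, and $\sum_{j,l}R_i\kappa_{ijl}=R_i(k-k_J)$. Consequently,
$$\begin{aligned}R_i\sigma_k={}&-R_i\big((p+k_J)\mathbf 1_{[0,a]}(x)\big)+\sum_{G\ne G_*}R_ip_G\\&+\sum_{i'\ne i}\sum_{j,l}R_i\kappa_{i'jl}+\sum_GR_i\big(\Gamma_{h_k|G}-\nu_G\big),\end{aligned}$$
where the last sum includes $G_*$.

By Lemma A.2(b), at most $N_j$ rectangles of generation $j$ project onto any given point, so we can apply (2) within each generation. Using (A.4), (A.6), Lemma A.1 and $\gamma>3\beta$, we bound the four terms in turn:
$$\begin{aligned}\|R_i\sigma_k\|_\beta\le{}& Ca+Ca\sum_{j\ge0}N_j2^{-\epsilon\beta j}+\frac Ca\sum_{j\ge J}N_j2^{-\epsilon j}\\&+CM^{\beta-\gamma}\Big(\lambda_*^\gamma+\sum_{j\ge0}N_j2^{-\epsilon\beta j}\Big).\end{aligned}$$
The series converge because $N_j$ grows polynomially.

The restriction of $\sigma_k$ to $x\in[0,a]$ has total variation at most $2a$. With Lemma A.1 on $G_*$, this gives
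$$\|\sigma_k\|_*\le2a+C\lambda_J^{-\beta}+1/M.$$
The $x$-marginal of $\sigma_k$ is zero. Choosing $a$, $J$ and $M$ in this order gives $\|\sigma_k\|_{\mathcal M}\le\tau$.

Apart from $\tau$, $m$, $\alpha$ and $\Theta$, these choices involve only bounds on $[0,1]$ for $f_i$, $1/f_i$, $f_i'$, $g_i''$ and $1/(g_i'-g_{i'}')$. These bounds are uniform in the normal case. ∎

### A.3. Useful lemmas

**Lemma A.1** (Zigzag). *Let $G\subset[0,1]$ be an interval, and let $r>0$, $\lambda\ge\max(1,1/r)$ and $p_0(y)=r^{-1}p((y-y_0)/r)$. Let $\nu(x,\cdot)$, $x\in G$, be a measurable family of probability densities with*
$$\tfrac12p_0\le\nu(x,\cdot)\le\tfrac32p_0,\qquad[\nu(x,\cdot)-p_0]_\gamma\le\lambda^\gamma/r.$$
*Divide $G$ into an even number of intervals of length $\ell$, with $\ell\lambda$ below a small constant depending on $\Theta$ and $\alpha$. Then there is $h:\bar G\to[y_0,y_0+r]$, equal to $y_0$ at both endpoints, such that*
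$$[h]_\alpha\le Cr\ell^{-\alpha},\qquad\|\Gamma_h-\nu\|_*\le2\ell,\qquad\|R_i(\Gamma_h-\nu)\|_\beta\le C\,\frac{|G|}r\,\lambda^\beta(\ell\lambda)^{\gamma-\beta}.$$
*It depends continuously on $\nu$ for uniform convergence.*

*Proof.* On a subinterval $I$, let $q(y)=\int_I\nu(x,y)\,dx$. Let $\xi:\mathbb R\to\bar I$ satisfy $\xi'=\pm q$, with signs alternating between subintervals and starting with $+$. Define $h$ on $I$ as the inverse of $\xi$ on $[y_0,y_0+r]$.

For $y<y'$ in that range,
$$|\xi(y')-\xi(y)|\ge\frac\ell2\int_y^{y'}p_0\ge\frac\ell C\Big(\frac{y'-y}r\Big)^{1+\gamma}.$$
This gives the Hölder bound on each subinterval, and continuity in $\nu$. The bound extends to $G$ because $h$ is continuous and has oscillation $r$. Over $I$, both $\Gamma_h$ and $\nu$ have $y$-marginal $q$, which gives the bound in $\|\cdot\|_*$.

We have $q\le C\ell/r\le C\ell\lambda$ and $[q]_\gamma\le C\ell\lambda^\gamma/r$. The map $y\mapsto t=y+g_i(\xi(y))$ therefore has derivative in $[\frac12,\frac32]$. Write $y(t)$ for its inverse. The projections of $\Gamma_h$ and $\nu$ over $I$ have densities
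$$\frac{f_i(\xi)\,q}{1\pm g_i'(\xi)\,q}\big(y(t)\big)\qquad\text{and}\qquad\int_If_i(x)\,\nu(x,t-g_i(x))\,dx .$$
Both have $\gamma$-Hölder seminorm at most $C\ell\lambda^\gamma/r$. Since $|y(t)-(t-g_i(x))|\le\Theta\ell$ for $x\in I$, they differ by at most
$$C\frac\ell r\big(\ell\lambda+\ell+(\ell\lambda)^\gamma\big)\le C\frac\ell r(\ell\lambda)^\gamma.$$
Apply (1) and sum over the $|G|/\ell$ subintervals. ∎

For the second lemma, call $[0,a]$ the interval of generation $0$. From each interval of generation $j$, remove the open middle *gap* of length
$$d_j=(1-2^{-\epsilon})\,a2^{-(1+\epsilon)j}.$$
This leaves two intervals of generation $j+1$, each of length $a2^{-(1+\epsilon)(j+1)}$. The limiting Cantor set is Lebesgue null. Put $r_j=72H_02^{-j}$.

**Lemma A.2** (Staircase). *There is an $\alpha$-Hölder function $b:[0,a]\to[-H_0,H_0]$ that vanishes at $0$ and $a$, equals a constant $b_G$ on each gap $G$, and has the following properties for all $i$ and $j$.*

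*(a) If $|t|\le\Theta+3$, some gap $G$ of generation $j$ satisfies $|b_G+g_i(x)-t|\le r_j/8$ for all $x\in G$.*

*(b) For every $t$, at most $N_j\le C(1+j)^C$ gaps of generation $j$ contain a point $x$ with $|b_G+g_i(x)-t|\le r_j$. Here $C$ depends only on $\Theta$ and $\epsilon$.*

*Proof.* Let $c:[0,a]\to[0,1]$ be the Cantor function. It maps the intervals of generation $j$ onto the distinct dyadic intervals of length $2^{-j}$, and it is Hölder with exponent $1/(1+\epsilon)>\alpha$. Let $P$ interpolate linearly the values $0,H_0,-H_0,H_0,0$ at $0,\frac14,\frac12,\frac34,1$. Put $b=P\circ c$.

For (a), suppose that $g_i$ is increasing; the other case is symmetric. Since $|g_i|\le\Theta$ on $[0,1]$, the function $b+g_i$ passes from above $t$ to below $t$ while $b$ descends from $H_0$ to $-H_0$. The first point of this descent at which it equals $t$ cannot lie in a gap, because $b+g_i$ is increasing on gaps. That point therefore lies in an interval of generation $j$. On this interval $b+g_i$ varies by at most $(8H_0+\Theta)2^{-j}\le r_j/8$. Take its middle gap.

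For (b), let $N_j$ be the maximum, over $t$ and $i$, of the number of intervals of generation $j$ containing a point with $|b+g_i-t|\le r_j$. Each such interval lies in one of generation $j'=\lceil j/(1+\epsilon)\rceil$ with the corresponding property.

On the larger interval, $g_i$ varies by at most $\Theta2^{-j}$. At the points in question, $c$ is thus confined to at most four intervals of length $C2^{-j}$. These meet a bounded number of dyadic intervals of length $2^{-j}$. Hence $N_j\le CN_{j'}$. After $O(\log(1+j))$ iterations the index is bounded, and $N_j\le C(1+j)^C$ follows. ∎
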